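# Near-Optimal Hiring for Binary Crowd Sensing Tasks by Logarithmic Oversampling

Claude

*Autonomous unpublished manuscript*

***Abstract*—A crowd sensing platform wants the cheapest team of workers that labels each of $K$ binary tasks with a prescribed error probability. Existing auctions replace this requirement by an additive sufficient condition, which can inflate the cost by a factor of order $K$. We treat the true error probability. Workers may have arbitrary known finite report distributions, provided that their reports are independent given the label. For any slack $\eta\in(0,1/4)$, we find a team that exceeds no error threshold by more than $\eta$ and costs $O(\log(K/\eta))$ times the optimum. The expected time is polynomial in the input size and $1/\eta$. The ratio is independent of the number of workers, and its order is optimal for $\eta\ge K^{-O(1)}$ unless NP $\subseteq$ BPP. The problem becomes Label Cover-hard if the slack is removed, or if reports are independent only given a hidden three-valued state. The proof rests on an oversampling theorem for information about a binary state. When only costs are private, we also obtain a truthful auction, losing a further factor logarithmic in the cost range in expected social cost.**

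***Keywords*—mobile crowd sensing; incentive mechanism; Bayes error; comparison of experiments**

## I. Introduction

Mobile crowd sensing (MCS) systems answer questions about the physical world, such as whether a road has a pothole, by combining noisy reports from paid workers. Each worker offers a bundle of tasks. The platform must decide whom to hire so that every answer is reliable.

Jin, Su, Ding, Nahrstedt and Borisov [1] study this decision inside a reverse auction with a differentially private price. In their model, worker $i$ is correct on task $j$ with probability $\theta_{ij}$. They enforce error at most $\delta_j$ through the constraint

$$\sum_{i\text{ hired for }j}(2\theta_{ij}-1)^2\ \ge\ 2\ln(1/\delta_j).\tag{1}$$

Their Lemma 1 presents (1) as necessary and sufficient, but it is only sufficient. One worker with $\theta=0.9$ achieves error $0.1$ and violates it. Their guarantee therefore does not compare the auction with the cheapest team that is actually accurate enough.

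That comparison is difficult because accuracy is not submodular. Two equally skilled voters are no better than one, while three are. Asymmetric sensors can be almost useless except in particular pairs. We show that logarithmic oversampling overcomes all such complementarities, up to a small additive error. Our contributions are as follows.

- **Oversampling.** Take any random team of conditionally independent workers on a binary task. Hire workers independently, with their inclusion probabilities multiplied by $O(\log(1/\eta)+\log(1/\beta))$ and capped at one. With probability $1-\beta$, the result is as accurate as at least half of the original teams, up to $\eta$ and for all priors simultaneously (Theorem 3). No worker reports twice.
- **Approximation.** In the same model, we meet $K$ true error constraints up to $\eta$ at $O(\log(K/\eta))$ times the optimal cost (Theorem 4).
- **Limits.** The factor $\log K$ is unavoidable, and neither the slack nor independence given the label can be dropped, under standard complexity assumptions (Theorem 1).
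- **Incentives.** With known bundles and report distributions, we give a truthful auction whose expected social cost loses an additional factor $O(1+\log(c_{\max}/c_{\min}))$ (Theorem 5).

Our absolute constants are very large. We do not strengthen the privacy guarantee of [1].

## II. Related Work

Constraint (1) comes from Ho *et al.* [2]. Selection by true error is known, for one task, as jury selection. Cao *et al.* [3] study majority voting. Zheng *et al.* [4] study Bayesian voting, and give hardness results, an approximate evaluation method and a selection heuristic.

The closest recent guarantee is that of Dean *et al.* [5], who show that a Chernoff surrogate is asymptotically cost-optimal as the error thresholds vanish. They allow several classes, but consider one task and sources that can be queried repeatedly. Submodular covering [6] does not apply to the Bayes error, and optimizing the value of information is hard in general graphical models [7]. We know of no earlier logarithmic guarantee for many tasks and arbitrary workers who report once.

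Our comparison of teams is an approximate form of the Blackwell order [8], [9]. Mu *et al.* [10] compare many repetitions of fixed binary-state experiments. Immorlica *et al.* [11] prove an over-provisioning theorem that bounds the value of knowing a signal's source. In contrast, our theorem concerns finite, heterogeneous teams and is uniform over all report distributions.

Several tools are borrowed. Poissonization of experiments is classical [9]. Privacy profiles, simulation from extreme likelihood ratios, and Gaussian limits are standard in differential privacy [12]–[14]. Lemma 7 adapts the forward and backward martingale argument of [15]. Algorithm 1 combines iterative reweighting [16] with the treatment of large coordinates in knapsack-cover rounding [17]. Resampling of bids appears in [18]. The main new ingredients are the weights of Section V and Lemmas 4 and 6.

## III. Preliminaries

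### A. System Overview

There are $N$ workers and $K$ tasks. Task $j$ has a label in $\{+1,-1\}$, equal to $+1$ with probability $\pi_j\in(0,1)$. A hired worker reports once on each task in her bundle.

Worker $i$'s report on task $j$ lies in a finite set. It has law $P_{ij}$ under label $+1$ and $Q_{ij}$ under label $-1$. Outside her bundle we put $P_{ij}=Q_{ij}$. Reports on a task are independent given its label. All these probabilities are known rational numbers.

### B. Aggregation Method

The smallest error achievable by a team $S$ on task $j$ is

$$e_j(S)=\sum_{(o_i)_{i\in S}}\min\Big\{\pi_j\prod_{i\in S}P_{ij}(o_i),\ (1-\pi_j)\prod_{i\in S}Q_{ij}(o_i)\Big\}.$$

It is attained by the sign of the posterior log-odds, a sum of at most $N+1$ terms. As in [4], the platform rounds the finite terms to a grid, here of width $\eta/(2N+2)$. Write $\hat e_j(S)$ for the error of the rounded rule. Rounding changes a decision only when the log-odds have magnitude at most $\eta/2$, so

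$$e_j(S)\le \hat e_j(S)\le e_j(S)+\eta/2.\tag{2}$$

Dynamic programming over the rounded sum, with absorbing values $\pm\infty$, computes $\hat e_j(S)$ in time polynomial in the input size and $1/\eta$.

### C. Auction Model

Worker $i$ has a cost $c_i>0$, and $c(S)=\sum_{i\in S}c_i$. In the auction, this cost is private and lies in a known interval $[c_{\min},c_{\max}]$, as does her bid $\rho_i$. A winner's utility is her payment minus her cost. A loser's utility is zero.

### D. Design Objective

**Definition 1 (Approximation).** A team is *feasible* if $e_j(S)\le\delta_j$ for all $j$. It is an *$(\alpha,\eta)$-approximation* if $e_j(S)\le\delta_j+\eta$ for all $j$ and its cost is at most $\alpha$ times that of every feasible team.

An *experiment* $E=(P,Q)$ specifies the law of an observation under each label. The product $E\otimes F$ combines conditionally independent observations. For a fixed task, we identify a team with the product of its members' experiments.

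**Definition 2 (Dominance).** We write $E\succeq_\zeta F$ if, for every prior and every experiment $G$, the Bayes error of $E\otimes G$ exceeds that of $F\otimes G$ by at most $\zeta$.

These relations can be chained and multiplied, and their errors add.

## IV. Mathematical Formulation

The platform's problem is

$$\mathrm{OPT}=\min\{c(S):\ e_j(S)\le\delta_j\text{ for all }j\}.$$

We first establish what cannot be achieved.

**Theorem 1.** *Fix $\epsilon>0$, and let $n$ be the input size. Even with unit costs:*

*(a) For $0\le\eta<1/4$, finding a $((1-\epsilon)\ln K,\eta)$-approximation is NP-hard.*

*(b) No polynomial-time algorithm finds a $(2^{\log^{1-\epsilon}n},0)$-approximation, unless NP has quasi-polynomial-time algorithms.*

*(c) The hardness in (b) also holds for some $\eta=1/\mathrm{poly}(n)$ if reports are independent only given a three-valued state that determines the label.*

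*For randomized algorithms, the corresponding randomized assumptions apply.*

*Proof:* For (a), use uniform priors, $\delta_j=1/4$, and workers who are perfect on their bundles. This is Set Cover, which is NP-hard to approximate within $(1-\epsilon)\ln K$ [19].

For (b) and (c), we use Minimum Label Cover. Each edge of a bipartite graph carries a map from its left endpoint's labels to its right endpoint's labels $\{1,\dots,m\}$. One must choose as few vertex–label pairs as possible so that every edge has a consistent chosen pair. This problem has the hardness stated in (b) [20], [21].

Create a worker for each vertex–label pair and a task for each edge. Only the workers at its endpoints report on a task, and each either fires or stays silent. A right worker's *index* is her label. A left worker's index is the image of her label. A *match* is a left and a right worker with equal indices.

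We use unnormalized priors. A team's *gain* is its reduction in error over always answering $-1$. This is a sum of nonnegative contributions, one for each possible set $F$ of firing workers.

For (b), let $p=1/(8N^3)$ and $T=11m$. A worker with index $a$ has size $s=4m+a$ on the left and $s=7m-a$ on the right. The total size $s(F)$ equals $T$ exactly when $F$ is a match. A worker fires with probability $p^s$ under $+1$ and $p^{2s}$ under $-1$. The prior weights are $2p^T$ and $1$.

The contribution of $F$ is $(2p^{T+s(F)}a_F-p^{2s(F)}b_F)_+$, where $3/4\le a_F\le b_F\le1$ are the probabilities that the other hired workers stay silent. It vanishes if $s(F)<T$, and is at least $p^{2T}/2$ for a match. Every set with $s(F)>T$ contains such a set of at most three workers. These sets therefore contribute at most $2p^TN^3p^{T+1}=p^{2T}/4$ in total. Requiring gain $p^{2T}/2$ is thus equivalent to requiring a match.

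For (c), let $\kappa=1/(8(m+1)^2)$ and $p=\kappa/(20N^3(m+1))$. States $0,1,2$ have prior weights $1/2+\kappa,1,1$, and the label is $+1$ exactly in state $0$. Set $s=a+1$ on the left and $s=1/(a+1)$ on the right. The firing probabilities in the three states are $p$, $ps/2$ and $p/(2s)$.

Now let $s(F)$ denote the product, and put $b(F)=2^{-|F|}(s(F)+1/s(F))$. The contribution of $F$ is

$$p^{|F|}\big((1/2+\kappa)a_F-b(F)a'_F\big)_+,\qquad a_F,a'_F\in[1-\kappa/20,1].$$

A match has $b(F)=1/2$ and contributes at least $p^2\kappa/2$. Every other set with $|F|\le2$ has $b(F)\ge1/2+2\kappa$ and contributes nothing. Larger sets contribute at most $N^3p^3\le p^2\kappa/4$ in total. The prior weights sum to less than $3$, so requiring gain $p^2\kappa/2$ forces a match even with slack $\eta=p^2\kappa/13$. ∎

## V. Mechanism Design

Our mechanism samples a team and assigns each worker a weight measuring how hard she is to replace by that sample. If the sample is inaccurate, every feasible team has large weight. This linear inequality guides the next sample.

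### A. Replacement Weights

Fix a task and omit its index. Let $\lambda\ge3$ be an integer and $\sigma=2^{-\lambda}$. An outcome is *faint* if its likelihood ratio lies in $[1/(1+\sigma),1+\sigma]$. Define

$$J_i=\sum_o\frac{(P_i(o)-Q_i(o))^2}{P_i(o)+Q_i(o)},$$

and let $J_i^0$ be the same sum over faint outcomes. Then $J_i\le2$ and $J_i^0\le\sigma$. Extend both additively to teams. A team $R$ is *decisive* if $J(R)\ge\lambda$. A worker is *strong* if the total variation distance between $P_i$ and $Q_i$ exceeds $1/2$.

**Pieces.** For $p\in(0,1]$, let

$$t_i(p)=\max\{t\in[0,\infty]:\ P_i(P_i/Q_i\ge t)\ge p\}.$$

Let $k_{\max}\ge2$ be the least integer for which $2^{1-k_{\max}}$ is at most every positive report probability. For $2\le k\le k_{\max}$, worker $i$ has a *positive piece* of level $k$, size $2^{-k}$ and ratio $t_i(2^{1-k})$, provided that this ratio exceeds $1+\sigma$. The piece represents the quantile interval $(2^{-k},2^{1-k}]$.

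Let $d_R(k,t)$ count the positive pieces of $R$ with level $k$ and ratio at least $t$. Call level $l$ *safe* for $t$ if $l\,d_R(l,t)\ge\lambda$, and put

$$C_R(t)=\sum_{l\text{ safe for }t}2^{-l}d_R(l,t).$$

The weight of a piece with level $k$ and ratio $t$ is

$$\min\Big\{\frac1{1+d_R(k,t)},\ \frac{2^{-k}}{C_R(t)+\sigma}\Big\}.\tag{3}$$

**Workers.** Let $w_i^+(R)$ be the total weight of worker $i$'s positive pieces, capped at $1$. Define negative pieces and $w_i^-(R)$ by exchanging $P$ and $Q$. Let $w_i^0(R)=1$ if $i$ is strong, and $w_i^0(R)=J_i^0/(J^0(R)+\sigma)$ otherwise.

If $R$ is decisive, set all three weights to zero instead. Each weight lies in $[0,1]$ and can only decrease as $R$ grows.

For disjoint teams $R^+,R^-,R^0$, and the constant $M=3^{74}$, set

$$w_i=\min\big\{1,\ 400M\big(w_i^+(R^+)+w_i^-(R^-)+w_i^0(R^0)\big)\big\}.\tag{4}$$

A *colored sample* with rates $y_i\le1$ independently places each worker in $R^+$, $R^-$ or $R^0$, with probability $y_i/3$ each, and otherwise omits her. We write $R$ for the union.

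### B. Winner Selection

The parameters $\lambda=O(\log(1/\eta))$ and $L=O(\log(K/\eta))$ are fixed in the proof of Theorem 4. We write $w_{ij}$ for (4) on task $j$.

**Algorithm 1: Winner selection**

1. If $\hat e_j(\emptyset)\le\delta_j+\eta$ for all $j$, return $\emptyset$.
2. Start with budget $b=\min_i c_i$.
3. Set all $q_i=1$, and repeat the following $\lceil6N\ln N\rceil+1$ times.
   - (a) Put $y_i=Lbq_i/(c_i\sum_kq_k)$ and $H=\{i:y_i\ge1\text{ or }c_i\le b/N\}$.
   - (b) Draw colored samples from the workers outside $H$ until $c(R)\le4Lb$ and $\sum_{i\notin H}y_iw_{ij}\le L/2$ for all $j$.
   - (c) If $\hat e_j(H\cup R)\le\delta_j+\eta$ for all $j$, return $H\cup R$.
   - (d) Otherwise choose a failing task $j$. For each $i\notin H$, multiply $q_i$ by $1+bw_{ij}/(Nc_i)$.
4. If $b\ge\sum_i c_i$, report infeasibility. Otherwise double $b$ and return to step 3.

### C. Payments

Put $h=\lceil\log_2(c_{\max}/c_{\min})\rceil$ and $p_l=2^lc_{\min}$ for $0\le l\le h$. Let $\mathcal A(l_1,\dots,l_N)$ be the output of Algorithm 1 on costs $p_{l_1},\dots,p_{l_N}$. All calls use the same random seed.

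**Algorithm 2: Auction**

1. Let $l_i$ be the least $l$ with $\rho_i\le p_l$.
2. Draw independent $g_i$ with $\Pr[g_i=s]=2^{-s-1}$ for $s\ge0$. Put $\tilde l_i=\min\{h,l_i+g_i\}$.
3. Offer worker $i$ the largest $p_l$ for which $i\in\mathcal A(l,\tilde l_{-i})$, or zero if there is none.
4. Hire her, and pay the offer, exactly when it is at least $\rho_i$.

## VI. Analysis

We replace the workers of an arbitrary team by Poisson counts, and then simulate those counts from the sample. Afterwards we bound the total weight. A single task is fixed until Section VI-E.

### A. Comparing Experiments

The *profile* of $E=(P,Q)$ consists of the functions

$$D_E^+(\gamma)=\int(dP-\gamma\,dQ)_+,\qquad D_E^-(\gamma)=\int(dQ-\gamma\,dP)_+,\qquad\gamma\ge1.$$

Equivalently, $D_E^+(\gamma)$ is the maximum of $\mathbb E_P\phi-\gamma\mathbb E_Q\phi$ over tests $0\le\phi\le1$.

**Lemma 1.** *Each of the following implies $E\succeq_\zeta F$.*

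*(i) A randomized function of $E$ simulates $F$ within total variation $\zeta$ under each label.*

*(ii) $D_E^\pm\ge D_F^\pm-\zeta$ everywhere.*

*(iii) $E$ is a decisive team and $\zeta=e^{-\lambda/4}$.*

*Proof:* For (i), apply the optimal rule for $F\otimes G$ to the simulation.

For (ii), let $a,b$ be the joint probabilities, or densities, of an outcome of $G$ with the two labels. If $0<a\le b$, this outcome contributes $a(1-D_E^+(b/a))$ to the error. If $0<b\le a$, it contributes $b(1-D_E^-(a/b))$. The coefficients $\min(a,b)$ have total mass at most $1$.

For (iii), we have $\sum_o\sqrt{P_i(o)Q_i(o)}\le1-J_i/4$. The Bayes error is at most the product of these sums. ∎

**Lemma 2.** *If $D_E^+(\gamma)=z$, then $D_{E^{\otimes3}}^+(\gamma)\ge z+z(1-z)/13$. The same holds for $D^-$.*

*Proof:* Take an optimal event, with probabilities $u,v$ satisfying $u-\gamma v=z$. Put $d=u-v\ge z$ and $s=1-u$. Let $A_1,A_2,A_3$ be this event in the three copies, and let $f=P^{\otimes3}-\gamma Q^{\otimes3}$.

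The improvement $\Delta=D_{E^{\otimes3}}^+(\gamma)-z$ equals $f_+(A_a^c)+f_-(A_a)$ for each $a$. Hence every subset of $Y=A_1\setminus A_2$ has $f$-measure in $[-\Delta,\Delta]$. Direct expansion gives

$$f(Y)=z(1-v)-ud=zs-\gamma vd,$$
$$usd=(1-v)f(Y\cap A_3)-vf(Y\setminus A_3)\le\Delta.$$

Since $1-v\ge z+s$ and $1-z=s+\gamma v$, it follows that

$$zs(z+s)\le2\Delta,\qquad z(1-z)\le2zs+\Delta.$$

If $z+s\ge1/3$, these give $z(1-z)\le13\Delta$. Otherwise the second gives $\Delta\ge z/3$. ∎

### B. From Workers to Counts

A positive piece of size $u$ and ratio $t$ has an associated Poisson count, with mean $u$ under $+1$ and $u/t$ under $-1$. For a negative piece, exchange the labels. A *capped* count is the minimum of the count and $2$.

Let $F_i$ reveal the capped counts of all pieces of worker $i$. For each faint outcome $o$, it also reveals a Poisson count with means $(P_i(o)/2,Q_i(o)/2)$. All counts are independent given the label.

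**Lemma 3.** *If $i$ is not strong, then $F_i^{\otimes M}\succeq_0(P_i,Q_i)$.*

*Proof:* Fix $\gamma\ge1$. Add up the counts whose ratio of means exceeds $\gamma$, and let $U,V$ be the means of this sum. Pieces and faint outcomes each contribute at most $1/2$ to $U$, so $V\le U\le1$.

The worker's profile is $D_i^+(\gamma)=\int_0^1(1-\gamma/t_i(p))_+\,dp$. On $(2^{1-k},2^{2-k}]$, we have $t_i(p)\le t_i(2^{1-k})$. On $(0,2^{1-k_{\max}}]$, the function $t_i$ is constant. Each piece therefore accounts for a range of at most four times its size. The rest of the integral comes from faint outcomes. Thus

$$D_i^+(\gamma)\le4(U-\gamma V).$$

Consider the test with values $0,1/4,1$ when the sum is $0$, $1$, or at least $2$. It is determined by $F_i$. At Poisson mean $x$, its expectation is $g(x)=1-e^{-x}-\frac34xe^{-x}$. On $(0,1]$,

$$\Big(\frac{g(x)}x\Big)'=e^{-x}\Big(\frac34-\frac{e^x-1-x}{x^2}\Big)\ge0,$$

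and $g(x)/x\to1/4$ as $x\to0$. Hence $g(U)-\gamma g(V)\ge(U-\gamma V)/4$. By symmetry, $D_{F_i}^\pm\ge D_i^\pm/16$.

By Lemma 2, tripling multiplies a profile value by at least $27/26$ until it reaches $1/2$. Since $(27/26)^{74}>16$ and $D_i^\pm\le1/2$, Lemma 1(ii) applies. ∎

### C. Simulating the Counts

The next lemma is the central step. One report can serve many pieces, because it remains useful until a rare event is found in it.

**Lemma 4.** *Consider a finite list of positive pieces, with repetitions allowed, whose weights (3) relative to $R$ sum to at most $\kappa=1/400$. Let $F$ reveal their independent capped counts. Then $R\succeq_{2^{1-\lambda/8}}F$. The same holds for negative pieces.*

*Proof:* Call the listed pieces *requests*, and the pieces of $R$ *slots*. For a request of size $u$ and ratio $t$, we simulate a Poisson process of intensity $1$ under $+1$ and $1/t$ under $-1$. It suffices to reach time $u$ or the second arrival.

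*Step 1: Trials.* Append an independent uniform variable to each report, so that events can be subdivided. Initially all workers are *active*. For each active worker, let $P',Q'$ be her conditional laws given the history. We maintain disjoint events, one per slot, with two properties:

- The event's $P'$-probability is at least the slot's unused size.
- On the event, $dP'/dQ'$ is at least the slot's ratio.

The quantile intervals provide these events initially.

A *trial* of length $x$ uses that much of a slot with ratio at least $t$. Choose a subevent $A$ with $P'(A)=x$, so that $x':=Q'(A)\le x/t$. Inspect only whether $A$ occurs. This bit has likelihood ratios

$$x/x'\ge t,\qquad (1-x)/(1-x')\le e^{-x(1-1/t)}.$$

Let $P'',Q''$ be the laws of the desired process stopped at its first arrival or at time $x$, whichever is earlier. Their likelihood ratio lies in $[e^{-x(1-1/t)},t]$. Therefore

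$$K_1=\frac{(1-x')P''-(1-x)Q''}{x-x'},\qquad K_0=\frac{xQ''-x'P''}{x-x'}$$

are probability measures. Sample from $K_1$ if $A$ occurs and from $K_0$ otherwise. The result has law $P''$ under $+1$ and $Q''$ under $-1$. Append this segment to the request's process.

*Retire* the worker if $A$ occurs or the segment contains an arrival. Under either label, this has conditional probability at most $2x$. Otherwise we condition on $A^c$. This increases her remaining $P'$-probabilities and multiplies her likelihood ratios by $(1-x')/(1-x)\ge1$. Both properties persist. Reports remain conditionally independent, since each trial inspects only one of them.

*Step 2: The schedule.* Call a request *direct* if the first term attains the minimum in (3). Its *depth* is $r=d_R(k,t)$. Its weight is at most $\kappa$, so $r\ge399$, and $\sum1/r\le2\kappa$ over direct requests.

For any other request, write $C=C_R(t)$. Those with $C<\sigma$ have total size at most $2\kappa\sigma$. We output zero for all of them, at total variation cost at most $\sigma$.

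The remaining requests are *pooled*, and satisfy $\sum u/C\le2\kappa$. The *eligible* slots of a pooled request are those counted in $C$. Let $l$ be its least safe level, and define its depth as $r=2^lC$. Then

$$r\ge d_R(l,t)\ge\lambda/l.\tag{5}$$

Each worker owns eligible slots of total size at most $2^{1-l}=2C/r$.

Process requests in nondecreasing order of depth.

- For a pooled request, run a trial on every eligible slot whose owner is still active. Use a fraction $2u/C$ of the slot's original size.
- For a direct request, choose three active workers counted by $d_R(k,t)$, aborting if there are fewer. Run a trial of length $u/2$ on each one's level-$k$ slot, and retire all three.

Pooled trials use at most a fraction $4\kappa$ of any slot. A direct trial uses one half, at most once. Thus no slot is overdrawn.

*Step 3: Success.* Let $X(r)$ count retirements caused by pooled requests of depth at most $r$. Direct requests of depth at most $r$ cause at most $6\kappa r\le r/8$ retirements.

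Suppose that $X(r)\le r/8$ for all $r>0$. A direct request of depth $r$ then finds at least $3r/4\ge3$ active candidates. Its three trials produce either two arrivals or total time at least $u$. At the end of a pooled request, retired workers own at most $(r/4)(2C/r)=C/2$ of its eligible size. The others have completed trials of total length at least $u$. Every request therefore succeeds.

If the supposition fails, then $X(8m)\ge m$ for some integer $m\ge1$. By (5), a pooled request of depth at most $8m$ has $C\le8m\,2^{-\lambda/(8m)}$. The scheduled trials of these requests form a fixed list. Their bounds on retirement probability sum to at most

$$\sum4u\le64\kappa m\,2^{-\lambda/(8m)}=:\mu_m.$$

A union bound over sets of $m$ trials gives

$$\Pr[X(8m)\ge m]\le\frac{\mu_m^m}{m!}\le(64e\kappa)^m2^{-\lambda/8}\le2^{-m}2^{-\lambda/8}.$$

The total failure probability is at most $2^{-\lambda/8}$.

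For the analysis, complete each request's process to time $u$ using the true label. Every segment has the correct stopped Poisson law given the entire past. By the strong Markov property, the completed processes are independent Poisson processes. On success, our output agrees with their capped counts. Adding the error $\sigma$ from Step 2 and applying Lemma 1(i) proves the claim. ∎

**Lemma 5.** *Suppose that $R$ is not decisive. Let $F$ consist of finitely many independent Poisson counts with means $(u,v)$ satisfying $1/(1+\sigma)\le u/v\le1+\sigma$. If $2\sum(u-v)^2/(u+v)\le J^0(R)+\sigma$, then $R\succeq_{O(\sqrt\sigma)}F$.*

*Proof:* Consider either such a family of counts or a product of finite experiments with only faint outcomes. Put $V=2\sum(u-v)^2/(u+v)$. In the second case, the sum runs over the outcome probabilities of all factors. Let $G_V$ be the experiment with laws $\mathcal N(V/2,V)$ and $\mathcal N(-V/2,V)$. We claim that the two profiles differ by $O(\sqrt\sigma)$ when $V\le1/\sigma$.

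By Taylor expansion, the log-likelihood ratio $\ell$ has means $\pm\frac V2(1+O(\sigma))$ and variances $V(1+O(\sigma))$ under the two labels. Up to a constant, it is a sum of independent terms bounded by $\sigma$, or a limit of such sums. By the Berry–Esseen theorem, its Kolmogorov distance from the corresponding normal law is

$$O(\sigma/\sqrt V+\sigma+\sigma\sqrt V).$$

This is $O(\sqrt\sigma)$ for $\sigma\le V\le1/\sigma$. Since $D^+(\gamma)=\mathbb E_P(1-\gamma e^{-\ell})_+$ integrates a monotone function with values in $[0,1]$, the same bound holds for $D^+$, and likewise for $D^-$. For $V<\sigma$, both profiles are $O(\sqrt\sigma)$ by Pinsker's inequality. This proves the claim.

Now process each report in $R$ by keeping a faint outcome with probability $1/2$, and outputting a blank in all other cases. The blank has probability at least $1/2$ under each label, and these probabilities differ by at most $\sigma/2$. It is therefore faint too.

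The resulting product has a parameter $V'\ge J^0(R)$. Data processing gives $V'\le2J(R)<2\lambda$. The parameter of $F$ is thus at most $V'+\sigma\le1/\sigma$.

Finally, $G_{a+b}$ is equivalent to $G_a\otimes G_b$, and the two laws of $G_\sigma$ are at distance $O(\sqrt\sigma)$. Hence $G_{V'}\succeq_{O(\sqrt\sigma)}G_V$ whenever $V\le V'+\sigma$. The claim and Lemma 1 finish the proof. ∎

**Theorem 2 (Replacement).** *There is an absolute constant $C_0$ such that, for all disjoint $R^+,R^-,R^0$ and every team $S$,*

$$\sum_{i\in S}w_i<1\quad\Longrightarrow\quad R^+\cup R^-\cup R^0\ \succeq_{C_02^{-\lambda/8}}\ S.$$

*Proof:* If one of the three teams is decisive, use Lemma 1(iii). Otherwise, each of the three weights sums to less than $1/(400M)$ over $S$. In particular, no cap is attained and no member of $S$ is strong.

Lemma 3 gives $\bigotimes_{i\in S}F_i^{\otimes M}\succeq_0S$. Lemma 4 supplies the positive counts of this product from $R^+$ and the negative counts from $R^-$. Its faint counts have parameter $MJ^0(S)\le J^0(R^0)+\sigma$, so Lemma 5 supplies them from $R^0$. ∎

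### D. Bounding the Weights

**Lemma 6.** *There is $B=O(\lambda)$ such that $\sum_{i\in R}w_i^s(R\setminus\{i\})\le B$ for every team $R$ and $s\in\{+,-,0\}$.*

*Proof:* We may assume $J(R)<\lambda+2$, since otherwise every term vanishes.

By Cauchy–Schwarz, a strong worker has $J_i>1/2$. For $s=0$, strong workers therefore contribute at most $2(\lambda+2)$. The others contribute at most $1$, because $J^0(R\setminus\{i\})+\sigma\ge J^0(R)$.

For $s=+$, call a piece $(k,t)$ of $R$ *common* if $k(d_R(k,t)-1)\ge\lambda$, and *rare* otherwise. Sort each level by decreasing ratio. Its $a$-th piece has $d_R(k,t)\ge a$, and so has weight at most $1/a$ after its owner is removed. Only the first $\lceil\lambda/k\rceil$ pieces can be rare. Using the first term of (3) for $k\le\lambda$ and the second for $k>\lambda$, rare pieces contribute at most

$$\sum_{k\le\lambda}\big(1+\ln(2\lambda/k)\big)+\sum_{k>\lambda}2^{-k}/\sigma\le3\lambda+1.$$

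Next sort all common pieces by decreasing ratio. Let the $a$-th have size $u_a$ and ratio $t_a$, and put $U_a=u_1+\dots+u_a$. Every level $l$ represented among the first $a$ pieces satisfies $l(d_R(l,t_a)-1)\ge\lambda$. After any worker is removed, this level remains safe for $t_a$ and keeps at least half its count. Hence $C_{R\setminus\{i\}}(t_a)\ge U_a/2$. Common pieces contribute at most

$$\sum_a\frac{2u_a}{U_a+\sigma}\le2\ln(1+U/\sigma),$$

where $U$ is their total size.

An outcome with $P_i(o)>(1+\sigma)Q_i(o)$ contributes at least $\sigma^2P_i(o)/8$ to $J_i$. Thus $U\le8(\lambda+2)/\sigma^2$, and the last bound is $O(\lambda)$. The case $s=-$ is symmetric. ∎

**Lemma 7.** *Let $w_i(R)\in[0,1]$ be nonincreasing in $R$, with $\sum_{i\in R}w_i(R\setminus\{i\})\le B$ for all $R$. If $R$ includes workers independently with probabilities $y_i$, then with probability at least $1-\beta$,*

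$$\sum_i y_iw_i(R)\le6B+7\ln(1/\beta).$$

*Proof:* Ignore workers with $y_i=0$. Give worker $i$ an independent arrival time $\tau_i$, uniform on $[0,1/y_i]$. Put $R_t=\{i:\tau_i\le t\}$ and $R=R_1$. Define

$$Z=\sum_{i:\,1/2<\tau_i\le1}w_i(R_{\tau_i}\setminus\{i\}),\qquad W=\sum_{i\notin R}y_iw_i(R).$$

Backward in time, each present worker leaves at rate $1/t$. The compensator of $Z$ is therefore at most $B\ln2$. Its jumps lie in $[0,1]$, so the exponential supermartingale gives $\mathbb Ee^Z\le e^{(e-1)B\ln2}$.

Forward in time, each absent worker arrives at rate at least $y_i$. By monotonicity, the compensator is at least $W/2$. Hence $\mathbb E\exp(-Z+(1-e^{-1})W/2)\le1$.

Cauchy–Schwarz yields $\mathbb Ee^{W/7}\le e^{0.6B}$. Apply Markov's inequality, and note that the members of $R$ contribute at most $B$ more. ∎

Apply Lemmas 6 and 7 to each color, with failure probability $\beta/3$. With probability at least $1-\beta$, the weights (4) of a colored sample satisfy

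$$\sum_i y_iw_i\le L/2\quad\text{for any }L\ge7200M\big(6B+7\ln(3/\beta)\big).\tag{6}$$

**Theorem 3 (Oversampling).** *For $\eta,\beta\in(0,1/2)$, there is $L=O(\log(1/\eta)+\log(1/\beta))$ with the following property. Take any finite collection of conditionally independent workers with finite reports on a binary task. Let $S$ be a random team with $\Pr[i\in S]\le x_i$. Independently, let $T$ include each worker independently with probability $\min\{1,Lx_i\}$. With probability at least $1-\beta$ over $T$,*

$$\Pr_S[T\succeq_\eta S]\ge1/2.$$

*Proof:* Choose the least $\lambda\ge3$ with $C_02^{-\lambda/8}\le\eta$, and the least $L$ allowed by (6). Let $H=\{i:Lx_i\ge1\}$, and color $T\setminus H$ uniformly at random.

When (6) holds, $\mathbb E_S\sum_{i\in S\setminus H}w_i\le1/2$. With probability at least $1/2$ over $S$, this sum is less than $1$. Theorem 2 then gives $T\succeq_\eta H\cup S\succeq_0S$. ∎

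### E. Guarantees of the Mechanism

**Theorem 4 (Approximation).** *Suppose that an instance of the model in Section III has a feasible team, and let $0<\eta<1/4$. Algorithm 1 returns a team $T$ with*

$$\hat e_j(T)\le\delta_j+\eta\ \text{ for all }j,\qquad c(T)\le\alpha\,\mathrm{OPT},\qquad\alpha=O(\log(K/\eta)).$$

*Its expected running time is polynomial in the input size and $1/\eta$.*

*Proof:* Choose the least $\lambda\ge3$ with $C_02^{-\lambda/8}\le\eta/2$. Let $L$ be the least integer allowed by (6) for $\beta=1/(4K)$.

Since $\sum_i c_iy_i=Lb$, Markov's inequality and a union bound show that step 3(b) accepts each sample with probability at least $1/2$. All weights are rationals of polynomial length, and the number of budgets is polynomial. This proves the time bound. Accuracy is checked before any team is returned.

If the empty team is feasible, step 1 returns it by (2). Otherwise let $S^*$ be optimal, and consider a budget $b\ge\mathrm{OPT}$. Whenever task $j$ fails,

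$$\sum_{i\in S^*\setminus H}w_{ij}\ge1.$$

Indeed, a smaller sum would give $e_j(H\cup R)\le e_j(H\cup S^*)+\eta/2$ by Theorem 2. The task would then pass by (2).

Each update multiplies $\sum_iq_i$ by

$$1+\frac1{LN}\sum_{i\notin H}y_iw_{ij}\le1+\frac1{2N}.$$

For $i\notin H$, we have $bw_{ij}/(Nc_i)\le1$. The potential $\Phi=\sum_{i\in S^*}(c_i/b)\ln q_i$ therefore grows by at least $(\ln2)/N$. Also $\Phi\le\ln\sum_iq_i$, since $c(S^*)\le b$ and all $q_i\ge1$. After $t$ updates,

$$t(\ln2)/N\le\ln N+t/(2N),$$

so $t\le6N\ln N$. The algorithm consequently returns at some budget $b<2\,\mathrm{OPT}$. Its cost is at most $c(H)+c(R)\le Lb+b+4Lb\le12L\cdot\mathrm{OPT}$. ∎

The single-price objective of [1] is covered as well. For each candidate price, run Algorithm 1 with unit costs on the workers bidding at most that price. The smallest resulting payment is at most $\alpha$ times the optimal single-price payment under the true error constraints. Choosing this minimum need not be truthful, so we turn to Algorithm 2.

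**Theorem 5.** *Under the assumptions of Theorem 4, with only costs private, Algorithm 2 is truthful and individually rational for every realization of its coins. Its winners have Bayes error at most $\delta_j+\eta$ on every task. Under truthful bidding, their expected total cost is at most $2\alpha(h+2)\mathrm{OPT}$.*

*Proof:* A worker's offer does not depend on her bid, which gives truthfulness and individual rationality. Since $\tilde l_i\ge l_i$, the winners include $\mathcal A(\tilde l)$. This gives the error bound.

Put $\tilde c_i=p_{\tilde l_i}$. For $l_i\le l\le h$, we have $\Pr[\tilde l_i=l]\ge2^{l_i-l-1}$, and so $c_i\le2p_l\Pr[\tilde l_i=l]$. By a union bound and independence,

$$c_i\Pr[i\text{ wins}]\le\sum_{l\ge l_i}c_i\Pr[i\in\mathcal A(l,\tilde l_{-i})]\le2\,\mathbb E\big[\tilde c_i\mathbf 1\{i\in\mathcal A(\tilde l)\}\big].$$

Summing and using Theorem 4 bounds the expected cost by $2\alpha\,\mathbb E\tilde c(S^*)$. Finally,

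$$\mathbb E\tilde c_i=p_{l_i}\big(1+(h-l_i)/2\big)\le(h+2)c_i.\qquad∎$$

## VII. Performance Evaluation

We compare with two baselines analytically. Take uniform priors, unit costs and $\delta_j=\eta=0.1$. One generalist reports on all $K$ tasks, and each task has ten specialists of its own. Every report is correct with probability $0.9$. The generalist alone is feasible, so $\mathrm{OPT}=1$.

Allow both baselines the relaxed threshold $0.2$. Constraint (1) needs six reports per task, since $5\cdot0.64<2\ln5$. The Chernoff bound $\frac12(0.6)^n$ for $n$ reports needs two.

| Method | Workers hired |
|---|---|
| Constraint (1), optimized exactly | $5K+1$ |
| Chernoff bound, optimized exactly | $K+1$ |
| Algorithm 1 | $O(\log K)$ |

This separation is asymptotic. We make no claim about performance at practical sizes.

## VIII. Conclusion

For conditionally independent reports about binary labels, true error constraints can be met up to $\eta$ at $O(\log(K/\eta))$ times the optimal cost. For slack inverse-polynomial in $K$, this matches the order of the Set Cover lower bound, although the constraints are neither additive nor submodular. Zero slack or a hidden third state makes the problem Label Cover-hard. It remains to obtain practical constants, and to treat multiclass tasks whose reports are independent given the class.
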